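# Quadratic Generators Beyond the Sum-of-Squares Attack, and Quasi-Polynomial Obfuscation from Pairings and Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barak, Hopkins, Jain, Kothari and Sahai (Eurocrypt 2019) recover a random input from $n\cdot\mathrm{polylog}(n)$ random quadratic equations over the integers. We show that this attack does not extend to all quadratic maps and all input distributions. We assume subexponential hardness of binary $k$-sparse LPN with inverse-polynomial noise and $N^\tau$ samples, for some constants $\tau>\sqrt k$. Under this assumption we construct $n\cdot 2^{(\log n)^{\Omega(1)}}$ polynomially bounded quadratic forms whose values on a structured seed are pseudorandom bits.

The idea behind this example also gives obfuscation. From the same assumption and subexponential DLIN, we construct indistinguishability obfuscation for all circuits. Its running time is polynomial in the circuit size and quasi-polynomial in the input length and the security parameter. The constructions of Jain, Lin and Sahai and of Ragavan, Vafa and Vaikuntanathan run in polynomial time, but they also need LPN over large fields.

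## 1 Introduction

This paper asks how far attacks on quadratic pseudorandom generators over the integers can be pushed, and what can be built past the point where they stop. The motivation is *indistinguishability obfuscation* (iO). A bilinear map evaluates quadratic polynomials on hidden data, but the result can be read only when it is small. One therefore wants a quadratic map that expands a short seed into many small pseudorandom numbers.

Ananth, Jain and Sahai [6], Agrawal [1], and Lin and Matt [19] proposed such maps. Barak, Hopkins, Jain, Kothari and Sahai [11] attacked them by low-rank matrix recovery. Their Theorem 2 recovers a uniformly random bounded input from $n\cdot\mathrm{polylog}(n)$ polynomials drawn from any "nice" distribution. Their Hypothesis 1 asserts that, at stretch $n^{1+\varepsilon}$, there is a distinguisher for all polynomially bounded quadratic maps and input distributions. Earlier, Barak, Brakerski, Komargodski and Kothari [10] had attacked sparse and block-local maps.

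### 1.1 Obfuscation from bilinear maps

Later constructions avoid these attacks by placing the hard problem in the exponent field $\mathbb F_p$ of the bilinear group. After the work of Jain, Lin and Sahai [16,17], Ragavan, Vafa and Vaikuntanathan [21] obtained iO from subexponential versions of three assumptions:

1. The decisional linear assumption (DLIN) in bilinear groups.
2. Sparse learning parity with noise (LPN) over $\mathbb F_2$.
3. LPN over the large field $\mathbb F_p$.

The second assumption brings the computation down to constant degree. The third takes it from constant degree to degree two, which is the step where the integer candidates failed.

We show that the second assumption can perform this step too, at a quasi-polynomial price, if it holds for enough samples.

### 1.2 Our Results

**Assumption 1 (Sparse LPN).** *There are constants $k\ge5$, $\tau>\sqrt k$ and $0<\delta\le 1/2$ for which the following holds. For all large $N$ there is a distribution, sampled by a circuit of size $\mathrm{poly}(N)$, on matrices $A\in\mathbb F_2^{\lceil N^\tau\rceil\times N}$ with at most $k$ ones per row, such that no circuit of size $2^{N^\delta}$ distinguishes*
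$$(A,\,As+e)\qquad\text{from}\qquad(A,\,u)$$
*with advantage more than $2^{-N^\delta}$. Here $s$ and $u$ are uniform, and the bits of $e$ are independent with mean $N^{-\delta}$.*

Throughout the paper we put
$$\beta=\frac{\log\tau}{\log(\tau^2/k)},\qquad \alpha=\frac1{1+\beta}.$$
If $k$ is large and $\tau$ is proportional to $k$, then $\beta$ is close to $1$ and $\alpha$ is close to $1/2$.

**Theorem 1 (A quadratic generator).** *Under Assumption 1, for infinitely many $n$ there are $m=Gn$ homogeneous quadratic polynomials $q_1,\dots,q_m$ in $n$ variables, where $G=2^{\Theta((\log n)^\alpha)}$, and a distribution $\mathcal X$ on $\mathbb Z^n$, such that:*

- *All coefficients and all coordinates of $x\sim\mathcal X$ are integers in $[-n,n]$, and every $q_i(x)$ lies in $\{0,1\}$.*
- *No circuit of size $2^G$ that is given the polynomials distinguishes $(q_1(x),\dots,q_m(x))$ from uniform bits with advantage more than $2^{-G}$.*

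*The polynomials and a sampler for $\mathcal X$ are computed in time $\mathrm{poly}(n)$ from matrices drawn as in Assumption 1. The advantage is taken over this draw as well.*

Section 4 also derives a generator whose outputs hide polynomially large perturbations. Thus Hypothesis 1 of [11] cannot be strengthened to the stretch $n\cdot\mathrm{polylog}(n)$ of their Theorem 2, or even to $n\cdot2^{o((\log n)^\alpha)}$, unless Assumption 1 fails. We do not refute the hypothesis at stretch $n^{1+\varepsilon}$.

The expansion factor $G$ is small compared with $n$, but the security is exponential in $G$. Our main theorem exploits this relation.

**Theorem 2 (Obfuscation).** *Assume Assumption 1 and subexponential DLIN. Then there is a perfectly correct indistinguishability obfuscator for all circuits. For a circuit $C$ with $n$ inputs and security parameter $\lambda$, obfuscation and evaluation take time*
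$$\mathrm{poly}(|C|)\cdot(n+\lambda)^{O(\log^\beta(n+\lambda))}.$$
*For large $\lambda$, distinguishers of size $2^\lambda\cdot\mathrm{poly}(|C|)$ have advantage at most $2^{-\lambda}$.*

Setting $\lambda=\log^2|C|$ gives a statement with the usual notions of efficiency and security.

**Corollary 3.** *Under the same assumptions, there is polynomial-time iO for circuits $C$ with at most $2^{(\log|C|)^\alpha}$ inputs. Polynomial-size distinguishers have advantage negligible in $|C|$.*

We know of no earlier obfuscator for general circuits from these two assumptions with running time $2^{o(n)}\cdot\mathrm{poly}(|C|,\lambda)$.

**On the assumption.** Sparse LPN, also called noisy $k$-XOR, has been used in cryptography since Alekhnovich [2]. For typical matrices it is conjectured to be hard for every $\tau<k/2$ once $\delta$ is small enough. Sum-of-squares lower bounds support this [18]. Our condition $\tau>\sqrt k$ is compatible with that range for every $k\ge5$, but it asks for more than an arbitrary polynomial stretch.

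A uniformly random sparse matrix has a short linear dependency with inverse-polynomial probability, so the distribution must exclude such matrices. It may consist of one good matrix for each $N$. Our algorithms use the sampler as advice, and are uniform if it is. We do not assume hardness on *every* expander, a type of conjecture that has recent counterexamples [13,15].

**On the distribution of $x$.** The seed in Theorem 1 has dependent coordinates, and its distribution depends on the polynomials. Hypothesis 1 of [11] allows both. The polynomials are not nice and the seed is not uniform, so there is no conflict with their Theorem 2.

## 2 Our techniques

The parity of $W$ bits has real degree $W$. On random bits, however, the Hamming weight lies in an interval of length $O(\sqrt{W\log N})$ except with probability $1/\mathrm{poly}(N)$. Interpolating on that interval gives an integer polynomial of degree $O(\sqrt{W\log N})$ that usually equals the parity exactly. We take this idea from the work of Alman and Williams on probabilistic polynomials and matrix rigidity [3,4].

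Now compose the sparse LPN map with itself $h$ times, starting from an $N$-bit secret. Up to sparse noise, each output is a parity of at most $k^h$ secret bits. We get
$$N^{\tau^h}\ \text{outputs},\qquad\text{described using}\qquad N^{O(k^{h/2}\sqrt{\log N})}\ \text{monomials}.$$
Since $\tau>\sqrt k$, the outputs far outnumber the monomials after $h=O(\log\log N)$ rounds. The result is a pseudorandom Boolean string that agrees, outside a sparse set, with a vector in a fixed low-dimensional real subspace.

Jain, Lin and Sahai [16] observed that a sparse vector is a quadratic function of a shorter seed. Using their observation to correct the errors proves Theorem 1.

The example relies on cancellation. A parity of large weight is orthogonal to every polynomial of lower degree. The interpolating polynomial must therefore be very large on some of its rare errors, and the correction cancels those values.

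For Theorem 2, we use this string as a one-time pad in the framework of [16,17], in place of large-field LPN samples. We obtain functional encryption whose encryption circuit is smaller than the functions it supports by any desired power of the security parameter. That saving is tiny compared with the quasi-polynomial size of the scheme. It is still enough for one ciphertext to generate two new ones, which is all that the tree construction of iO requires [5,12,20].

## 3 Preliminaries

All LPN matrices are sampled independently, once, and are given to every algorithm and distinguisher. Assumption 1 remains true if we delete rows or raise the noise rate to any value at most $1/2$.

We write $\kappa$ for an internal security parameter, always taken sufficiently large. We write $X\approx Y$ if circuits of size $2^{\gamma\kappa}$ have advantage at most $2^{-\gamma\kappa}$, for a constant $\gamma>0$ independent of the particular functions and messages. This relation survives $2^{o(\kappa)}$ hybrid steps and processing by circuits of size $2^{o(\kappa)}$. Any subexponentially secure primitive reaches this level when its own parameter is a large enough power of $\kappa$.

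### 3.1 Sparse vectors

**Fact 4 (after [16]).** *Let $Q$ be a perfect square and let $t\ge1$.*

1. *There are bilinear forms $L_1,\dots,L_Q$, with coefficients in $\{0,1\}$ and $2t\sqrt Q$ variables in total, whose image contains every vector with at most $t$ nonzero entries. Each coordinate of the preimage is $0$, $1$, or an entry of the vector.*
2. *Among $Q$ independent events, each of probability at most $1/Q$, more than $t$ occur with probability at most $1/t!$.*

*Proof.* Arrange the vector as a $\sqrt Q\times\sqrt Q$ matrix. Write it as $UV^\top$ with $U,V$ of size $\sqrt Q\times t$, using one column of each per nonzero entry. The forms $L_u(U,V)$ are the entries of $UV^\top$. The second part follows from $\binom Qt Q^{-t}\le1/t!$. ∎

### 3.2 Functional encryption

In a public-key *functional encryption* (FE) scheme, a key $\mathsf{sk}_f$ and a ciphertext $\mathsf{Enc}(\mathsf{pk},x)$ reveal $f(x)$. We require this for all choices of coins. We call the scheme *secure* if there is a simulator such that, for all $f$ and $x$,
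$$(\mathsf{pk},\mathsf{sk}_f,\mathsf{Enc}(\mathsf{pk},x))\approx\mathsf{Sim}(f,f(x)).$$
The simulator produces the keys as well as the ciphertext. Since distinguishers are non-uniform, security also holds when $f$, $x$ and auxiliary information are sampled jointly, independently of the scheme's coins.

The *encryption size* is the size of the circuit that maps a message and coins to a ciphertext, with $\mathsf{pk}$ hardwired. Circuit size always counts inputs and outputs.

We use bilinear maps only through the next result. For asymmetric groups, DLIN means its bilateral version.

**Fact 5 (Partially hiding FE; Wee [22], see also [17]).** *Assume subexponential DLIN. Let $p$ be the group order, a prime with $\mathrm{poly}(\kappa)$ bits, and let $d$ be a constant. There is a perfectly correct public-key FE scheme for messages $(P,z)\in\mathbb F_p^{n_1}\times\mathbb F_p^{n_2}$ with these properties:*

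- *Keys are issued for polynomials of degree at most $d$ in $P$ and at most $2$ in $z$. Decryption returns the value whenever it lies in $\{0,1\}$.*
- *The encryption size is $(n_1+n_2)\,\mathrm{poly}(\kappa)$.*
- *The public key, one ciphertext and any number of function keys can be simulated together from $P$, the polynomials and their values.*

*The running times and the reduction loss are polynomial in $\kappa$, the dimensions and the number of keys.*

We apply this with $2^{o(\kappa)}$ dimensions and keys, so the simulation holds in the sense of $\approx$.

### 3.3 Garbling

Assumption 1 gives a generator in $\mathsf{NC}^1$ with a uniform seed and superlinear stretch. Here is a short proof.

Keep $m$ rows of $A$, where $m$ is a power of two in $[N^\tau/2,N^\tau]$. Put $\mu=2mN^{-\delta}$. The XOR of $\mathrm{Poisson}(\mu)$ random unit vectors has independent coordinates, each with mean $(1-e^{-4N^{-\delta}})/2\ge N^{-\delta}$. The count exceeds $t=\lceil6\mu\rceil$ with probability at most $2^{-t}$.

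Sample the count by comparing a uniform $t$-bit integer with $t$ fixed thresholds, and use $t\log m$ more bits for the positions. The statistical error is $2^{-\Omega(t)}$. This computes $As+e$ in $\mathsf{NC}^1$ from $N+t(1+\log m)=o(m)$ uniform bits.

By [14] we also get a pseudorandom function $F$ with $\kappa$-bit inputs, one-bit outputs and circuit size $\mathrm{poly}(\kappa)$. We write $F_K$ for the string $F_K(1),F_K(2),\dots$, truncated as needed.

**Fact 6 (Yao [23]; Applebaum, Ishai and Kushilevitz [8,9]).** *Given such a generator, the following hold for circuits $C$ of size $2^{o(\kappa)}$.*

1. *Coins $\rho$ determine a garbled circuit $\widehat C$ and two labels for each input wire. The labels do not depend on $C$ and have length $\mathrm{poly}(\kappa)$. Both $\rho$ and $\widehat C$ have length at most $|C|\,\mathrm{poly}(\kappa)$. Every bit of $\widehat C$ and of the labels is a formula of size $\mathrm{poly}(\kappa)$ in $\rho$. The garbled circuit and the labels selected by $x$ always decode to $C(x)$, and can be simulated from $(C,C(x))$.*
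2. *There is an encoding of $C(x)$ with the same decoding and simulation properties in which every output bit depends on at most four bits of $x$ and the coins. Its length and its number of coins are $\mathrm{poly}(|C|,\kappa)$.*

The second part comes from applying the perfect locality-four encoding of formulas to the first.

## 4 A Quadratic Generator

### 4.1 A pseudorandom string of approximately low degree

**Lemma 7.** *Assume Assumption 1, and fix a constant $g\ge1$. For every large $N$ there are integers $D\ge1$ and $M=N^{\Theta(\log^\beta N)}$ with*
$$(N+1)^{gD}\le M,$$
*a distribution on pairs $(s,y)\in\{0,1\}^N\times\{0,1\}^M$, and multilinear integer polynomials $\pi_1,\dots,\pi_M$ of degree at most $D$, such that:*

1. *Circuits of size $2^{N^{\delta/2}}$ distinguish $y$ from uniform with advantage at most $2^{-N^{\delta/2}}$.*
2. *For every choice of the matrices and every $i$, we have $\Pr[y_i\ne\pi_i(s)]\le N^{-\delta/2}$.*
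3. *The coefficients of $\pi_i$, and its values on $\{0,1\}^N$, are at most $N^D$ in absolute value.*
4. *A circuit of size $M\,\mathrm{polylog}(N)$ samples $(s,y)$ and computes all the values $\pi_i(s)$.*

*The polynomials depend only on the matrices and can be computed in time $\mathrm{poly}(M)$.*

*Proof.* **Parameters.** Let $h$ be the least integer with $(\tau/\sqrt k)^h\ge8g\sqrt{\ln N}$. Define
$$N_0=N,\quad N_{j+1}=\lceil N_j^\tau\rceil,\quad M=N_h,\quad W=k^h,\quad R=\lceil\sqrt{W\ln N}\rceil,\quad D=2R.$$
Then $\tau^h=\Theta(\log^\beta N)$, which gives the stated size of $M$. Also $W\le\tau^{2h}=\mathrm{polylog}(N)$. Finally $\tau^h\ge8g\sqrt{W\ln N}\ge2gD$, so
$$M\ge N^{\tau^h}\ge(N+1)^{gD}.$$

**The string.** Let $A_j$ be the matrix for dimension $N_j$. Choose $s$ uniformly and set
$$y^{(0)}=s,\qquad y^{(j+1)}=A_jy^{(j)}+e^{(j)},\qquad y=y^{(h)}.$$
The noise rate of $e^{(j)}$ is the power of two in $[N_j^{-\delta},2N_j^{-\delta})$.

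Replace $y^{(1)},\dots,y^{(h)}$ by uniform strings, in that order. Each step uses Assumption 1 in dimension at least $N$, with a reduction of size $\mathrm{poly}(M)$. The total advantage is at most $h2^{-N^\delta}$. This proves part 1.

Over $\mathbb F_2$ we have $y=A_{h-1}\cdots A_0s+e$. Every row of the product has weight at most $W$. Every bit of $e$ is a sum of at most $1+k+\dots+k^{h-1}\le W$ noise bits, so it is nonzero with probability at most $2WN^{-\delta}$.

**The polynomials.** Let $S$ be the support of row $i$ of the product. Over the integers, put
$$l=\lfloor|S|/2\rfloor-R,\qquad \nu=\sum_{j\in S}s_j-l.$$
By Hoeffding's inequality, $0\le\nu\le D$ except with probability $2e^{-2R^2/W}\le2N^{-2}$. In that range, expanding $(1-2)^\nu$ gives
$$\nu\bmod2=\sum_{j=1}^D(-2)^{j-1}\binom\nu j.\tag{4.1}$$
Let $\pi_i$ be the right side of (4.1) if $l$ is even, and one minus it if $l$ is odd, reduced using $s_j^2=s_j$. Then
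$$\Pr[y_i\ne\pi_i(s)]\le2WN^{-\delta}+2N^{-2}\le N^{-\delta/2},$$
which is part 2.

For every integer $\nu$ and every $j\ge1$, the number $\binom\nu j$ is an integer of absolute value at most $|\nu|^j$. On the cube we have $|\nu|\le W+R$. Hence $\pi_i$ takes integer values there, bounded by $(2(W+R))^D$. By Möbius inversion, each coefficient is a signed sum of at most $2^D$ of these values. Part 3 follows because $4(W+R)\le N$.

Each noise bit is an AND of $\mathrm{polylog}(N)$ coins, and $\sum_jN_j\le2M$. Each value $\pi_i(s)$ is computed from (4.1) in size $\mathrm{polylog}(N)$. This proves part 4. ∎

### 4.2 Correcting the errors

*Proof of Theorem 1.* Apply Lemma 7 with $g=2$. Put $t=\lfloor N^{\delta/8}\rfloor$ and $Q=t^4$. Draw $Q$ independent pairs $(s_u,y_u)$.

Let $\phi_u$ list the multilinear monomials of degree at most $D$ in $s_u$, including the constant $1$. Its length is at most $(N+1)^D\le\sqrt M$. Each $\pi_i(s_u)$ is a linear form in $\phi_u$.

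For each $i\in[M]$, consider the error vector
$$\big(y_{u,i}-\pi_i(s_u)\big)_{u\in[Q]}.$$
Given the matrices, its entries are independent, and each is nonzero with probability at most $1/Q$. By Fact 4, except with probability $M/t!$, every one of these $M$ vectors equals $(L_u(U_i,V_i))_u$ for some $t^2\times t$ matrices $U_i,V_i$.

The seed $x$ consists of all the $\phi_u$, $U_i$ and $V_i$. In the exceptional case we take $x=0$. Define
$$q_{i,u}(x)=\pi_i(s_u)+L_u(U_i,V_i),$$
where the first term is read as a linear form in $\phi_u$. Multiplying it by the constant coordinate of $\phi_u$ makes $q_{i,u}$ homogeneous. Outside the exceptional case, $q_{i,u}(x)=y_{u,i}$.

The seed has at most $Q\sqrt M+2Mt^3\le3Mt^3$ coordinates. Pad it to length $n=3Mt^3$. There are $m=Mt^4$ outputs, so $G=t/3$. Since $\log n=\Theta(\log^{1+\beta}N)$, we get $G=2^{\Theta((\log n)^\alpha)}$. All coefficients and seed entries are bounded by $N^D+1\le n$.

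A hybrid argument over the $Q$ copies bounds the advantage of a circuit of size $2^G$ by
$$Q\,2^{-N^{\delta/2}}+M/t!\le2^{-G}.\qquad∎$$

**Hiding perturbations.** Let $B=\mathrm{poly}(n)$ and $v=\lceil\log_2(mnB)\rceil$. Combine disjoint groups of $v$ outputs with weights $1,2,\dots,2^{v-1}$. This gives $\lfloor m/v\rfloor=n\cdot2^{\Theta((\log n)^\alpha)}$ polynomially bounded quadratic forms. Their values are indistinguishable from independent uniform integers in $[0,2^v)$.

Adding independent perturbations of magnitude at most $B$ moves that uniform distribution by at most $mB/2^v\le1/n$ in statistical distance. So polynomial-size circuits distinguish the perturbed outputs from the unperturbed ones with advantage $O(1/n)$. This is the distinguishing task in Hypothesis 1 of [11].

## 5 Functional Encryption with Small Encryption Circuits

In this section we assume Assumption 1 and subexponential DLIN. The constant $a$ specifies a saving of $\kappa^a$. **The exponent in any factor written $\mathrm{poly}(\kappa)$ is independent of $a$.** Other implicit constants may depend on $a$.

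### 5.1 Expanding a block

The sampler of Lemma 7 computes the whole string $y$, so by itself it saves no time. We get a saving in time by following it with a small generator of constant degree. This is a form of the structured-seed generator of [21]; see also [7].

**Lemma 8.** *For every constant $a$ there are a length $\kappa^{2a}\le\ell\le\kappa^{O(1)}$, a distribution on bit strings $\sigma$, and integer polynomials $\rho_1,\dots,\rho_\ell$, such that:*

- *A circuit of size at most $\ell/\kappa^a$ samples $\sigma$.*
- *Each $\rho_i$ has degree at most $k+2$, bounded coefficients and $O(\kappa)$ monomials.*
- *The string $\rho(\sigma)$ is always Boolean, and is indistinguishable from uniform in the sense of $\approx$.*

*Proof.* Use sparse LPN in dimension $N'$, a large power of $\kappa$. Let $B$ be a power of four in $((N')^\delta/4,(N')^\delta]$, and use noise rate $1/B$. Keep $\ell$ rows, where $\ell$ is the largest multiple of $B$ that is at most $(N')^\tau$.

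Divide the noise vector into groups of $B$ bits. In each group, sample the first $\kappa$ noise positions, or all of them if there are fewer, by drawing the geometric gaps between them. This takes size $\mathrm{poly}(\kappa)$ and, by Fact 4, has statistical error at most $2^{-\kappa}$. Represent the group by Boolean matrices $U,V$ as in Fact 4, with $t=\kappa$.

Let $\sigma$ consist of the LPN secret and these matrices. Its sampler has size $O(N')+(\ell/\sqrt B)\,\mathrm{poly}(\kappa)$. This is at most $\ell/\kappa^a$ when $N'$ is a large enough power of $\kappa$.

Let $\rho_i$ be the $i$th LPN sample. It is the XOR of at most $k$ secret bits and one noise bit, and the noise bit is a bilinear form with $\kappa$ terms. The claims follow. ∎

### 5.2 Many small circuits

**Lemma 9.** *For all constants $c,a_0$ there is a number $S=\kappa^{O(\log^\beta\kappa)}$ and a secure FE scheme with encryption size at most $S/\kappa^{a_0}$ for the functions*
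$$x\mapsto(f_1(x),\dots,f_S(x)),$$
*where $|x|\le\kappa^c$ and each $f_j$ is a one-output circuit of size at most $\kappa^c$. All algorithms, including the simulator, run in time $\kappa^{O(\log^\beta\kappa)}$.*

*Proof.* **Blocks.** Let $\mathcal U(f,x)=f(x)$ be a universal circuit for the small circuits. Take its locality-four encoding from Fact 6. Let $E=\mathrm{poly}(\kappa)$ bound the length of this encoding and its number of coins.

Let $a\ge c$ be a large integer with $\kappa^a\ge E$, and apply Lemma 8. A *block* is a string $\omega=(x,\sigma)$, padded to length
$$b=\lceil2\ell/\kappa^a\rceil.$$
It serves $v=\lfloor\ell/E\rfloor$ circuits, whose encodings use disjoint segments of $\rho(\sigma)$ as coins.

Each bit of these encodings reads at most four bits of a circuit description. List that encoding bit once for every assignment to those description bits. This gives integer polynomials
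$$Z_1(\omega),\dots,Z_J(\omega),\qquad J\le16\ell,$$
each of degree at most $d=4(k+2)$ and with $O(\kappa^4)$ monomials. The list does not depend on the circuits. Any choice of $v$ circuits selects a subset of it, whose values are the encodings of their outputs on $x$.

**Pads.** Put $Q=\kappa^{2a}$. Let $N$ be a power of $\kappa$ with $N^{\delta/2}\ge bQ$. Apply Lemma 7 with $g=d$, and set
$$H=\lfloor M/b\rfloor,\qquad S=QHv.$$

The encryptor draws $Q$ independent pairs $(s_u,y_u)$ and cuts $H$ disjoint pieces $y_{u,i}$ of length $b$ from each $y_u$. For each $(i,u)\in[H]\times[Q]$ it draws a block $\omega_{i,u}=(x,\sigma_{i,u})$ with fresh $\sigma_{i,u}$, and sets
$$P_{i,u}=\omega_{i,u}\oplus y_{u,i}.$$

Let $\widetilde y_{u,i}\in\mathbb Z^b$ hold the values at $s_u$ of the polynomials $\pi$ belonging to piece $i$. Define, coordinate by coordinate,
$$\widetilde\omega_{i,u}=P_{i,u}+\widetilde y_{u,i}-2P_{i,u}\widetilde y_{u,i}.$$
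Call $(i,u)$ *bad* if $\widetilde y_{u,i}\ne y_{u,i}$. If it is not bad, then $\widetilde\omega_{i,u}=\omega_{i,u}$.

Let $\phi_u$ list the multilinear monomials of degree at most $dD$ in $s_u$. Its length is at most $(N+1)^{dD}\le M$. After expanding, $Z_j(\widetilde\omega_{i,u})$ has degree at most $d$ in $P$ and is *linear* in $\phi_u$.

**Corrections.** A pair is bad with probability at most $bN^{-\delta/2}\le1/Q$. For fixed $i$ and fixed matrices, these events are independent over $u$. So, except with probability $H/\kappa!\le2^{-\kappa}$, each $i$ has at most $\kappa$ bad values of $u$. In the exceptional case the encryptor outputs $x$ in the clear.

Otherwise, Fact 4 gives $\sqrt Q\times\kappa$ matrices $U_{i,j},V_{i,j}$ such that, for all $i,j,u$,
$$Z_j(\omega_{i,u})=Z_j(\widetilde\omega_{i,u})+L_u(U_{i,j},V_{i,j}).\tag{5.1}$$
This identity holds over $\mathbb Z$, and therefore over $\mathbb F_p$.

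**The scheme.** Use the setup of Fact 5. The encryptor encrypts $(P,z)$, where $z$ consists of all the $\phi_u$, $U_{i,j}$ and $V_{i,j}$.

To make a key for $(f_1,\dots,f_S)$, assign $v$ circuits to each block. For every index $j$ that they select, issue a key for the right side of (5.1). That polynomial has degree at most $d$ in $P$ and at most $2$ in $z$, and its value is a bit. The decryptor obtains the encodings and decodes them. Correctness holds for all coins.

**Encryption size.** Since $M\le2Hb$, the costs are as follows.

| Step | Size, up to a factor $\mathrm{poly}(\kappa)$ |
|---|---|
| Sample the pads, and compute all $\widetilde y$ and $\phi_u$ | $QHb$ |
| Sample the blocks, and compute $P$, $\widetilde\omega$ and the bad pairs | $QHb$ |
| For each $i$, extract $(u,\omega_{i,u},\widetilde\omega_{i,u})$ for the bad $u$, by $\kappa$ scans | $QHb$ |
| Evaluate every $Z_j$ on the extracted strings | $HJ$ |
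| Write down the matrices $U_{i,j},V_{i,j}$ | $HJ\sqrt Q$ |
| Encrypt using Fact 5 | $QHb+HJ\sqrt Q$ |

We have $b=O(\ell/\kappa^a)$, $J\le16\ell$, $\sqrt Q=\kappa^a$ and $S\ge QH\ell/(2E)$. The total is therefore at most
$$\frac{QH\ell}{\kappa^a}\,\mathrm{poly}(\kappa)\le\frac S{\kappa^a}\,\mathrm{poly}(\kappa).$$
A large enough $a$ makes this at most $S/\kappa^{a_0}$. All running times are polynomial in $M=\kappa^{O(\log^\beta\kappa)}$.

**Security.** Starting from the real distribution, make four changes.

1. Generate the keys and ciphertext with the simulator of Fact 5, from $P$ and the selected values $Z_j(\omega_{i,u})$. Equation (5.1) justifies this outside the exceptional case, which has probability at most $2^{-\kappa}$.
2. Replace the $Q$ pads by uniform strings. The secrets $s_u$ and the corrections are no longer used, so Lemma 7 applies. Now $P$ is uniform and independent of the blocks.
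3. Replace every $\rho(\sigma_{i,u})$ by a uniform string. Each $\sigma_{i,u}$ now enters only through $\rho(\sigma_{i,u})$, so Lemma 8 applies.
4. Simulate each encoding from the value $f_j(x)$, using Fact 6.

There are $2^{o(\kappa)}$ hybrid steps in total. The last distribution depends only on the circuits and their values, and it defines the simulator. ∎

### 5.3 One large circuit

**Lemma 10.** *For every constant $a$ there is a number $S=\kappa^{O(\log^\beta\kappa)}$ with the following property. For every $T$ with $S\le T\le2^{\kappa^{2/3}}$, there is a secure FE scheme for circuits of size at most $T$, with any number of outputs, whose encryption size is at most*
$$T/\kappa^a+|x|\,\mathrm{poly}(\kappa).$$
*All algorithms run in time $\mathrm{poly}(T)\cdot\kappa^{O(\log^\beta\kappa)}$.*

*Proof.* Garble the circuit $C$ with coins $F_K$, and pad $\widehat C$ to length $T\kappa^{c_1}$. By Fact 6, each bit of $\widehat C$ is computed from $K$ by a circuit of size at most $\kappa^c$. The constants $c$ and $c_1$ are independent of $a$ and $T$.

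Apply Lemma 9 with $a_0=a+c_1+1$, and set up $\lceil T\kappa^{c_1}/S\rceil$ independent instances. The key for $C$ has one key per instance, and together these keys compute $K\mapsto\widehat C$.

To encrypt $x$, choose $K$, encrypt it in every instance, and append the input labels selected by $x$. The encryption size is at most
$$\frac{2T\kappa^{c_1}}S\cdot\frac S{\kappa^{a+c_1+1}}+|x|\,\mathrm{poly}(\kappa),$$
which meets the claimed bound. The decryptor recovers $\widehat C$ and evaluates it on the labels.

For security, first simulate all instances from $\widehat C$. The key $K$ then enters only through $F_K$, which we replace by uniform coins. Finally, simulate the garbled circuit and labels from $(C,C(x))$. ∎

## 6 Obfuscation

We use the tree of ciphertexts of Ananth and Jain [5] and Bitansky and Vaikuntanathan [12], with the simulation-based analysis of Lin, Pass, Seth and Telang [20]. Their theorems assume a polynomial saving relative to the circuit size, so we give the argument for our parameters.

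*Proof of Theorem 2.* Put $\kappa=(n+\lambda+\lceil\log|C|\rceil)^2$. Set up $n+1$ independent instances of Lemma 10, with public keys $\mathsf{pk}_0,\dots,\mathsf{pk}_n$. A message at level $j$ is a triple $(C,w,K)$, where $w\in\{0,1\}^j$ and $K$ is a key for $F$.

**Construction.** Let $\mathsf{sk}_n$ be a key for $\Gamma_n(C,w,K)=C(w)$. For $j<n$, let $\mathsf{sk}_j$ be a key for
$$\Gamma_j(C,w,K)=\Big(\mathsf{Enc}\big(\mathsf{pk}_{j+1},(C,w0,K_0);r_0\big),\ \mathsf{Enc}\big(\mathsf{pk}_{j+1},(C,w1,K_1);r_1\big)\Big),$$
where $(K_0,r_0,K_1,r_1)$ is read from $F_K$.

The obfuscation consists of the LPN matrices, all pairs $(\mathsf{pk}_j,\mathsf{sk}_j)$, and a level-zero encryption of $(C,\text{empty string},K)$ for a random $K$. To evaluate it, decrypt one level at a time and keep the child named by the next input bit. Every decryption is correct for all coins, so the obfuscator is perfectly correct.

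**Size.** We must check that each $\Gamma_j$ has size at most $T$. Each coin costs one evaluation of $F$, so
$$|\Gamma_j|\le\frac T{\kappa^a}\,\mathrm{poly}(\kappa)+\mathrm{poly}(|C|,\kappa).$$
Choose $a$ so that the first term is at most $T/2$. Then let $T$ be the larger of $S$ and twice the second term. We have $\log T=O(\sqrt\kappa)$, so Lemma 10 applies.

The running time is $\mathrm{poly}(|C|)\cdot\kappa^{O(\log^\beta\kappa)}$. If $\log|C|\le n+\lambda$, this is the stated bound. Otherwise the second factor is $|C|^{o(1)}$, and the bound holds again.

**Security.** Let $C,C'$ be equivalent circuits of the same size. For $w\in\{0,1\}^j$, define
$$\mathcal V_j(C,w)=\Big((\mathsf{pk}_i,\mathsf{sk}_i)_{i\ge j},\ \mathsf{Enc}\big(\mathsf{pk}_j,(C,w,K)\big)\Big),$$
with fresh $K$ and fresh coins.

Choose $\gamma>0$ so that the FE scheme and $F$ both have advantage at most $\eta=2^{-\gamma\kappa}$ against size $2^{\gamma\kappa}$. Let $T'=2^{o(\kappa)}$ bound the additional circuit size used by each reduction below. Let $\varepsilon_j$ be the largest advantage between $\mathcal V_j(C,w)$ and $\mathcal V_j(C',w)$, over all $w$ and all circuits of size $2^{\gamma\kappa}-(n+1-j)T'$.

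At level $n$, both distributions are simulated from the same value $C(w)=C'(w)$. Hence $\varepsilon_n\le2\eta$.

For $j<n$, replace the level-$j$ keys and ciphertext by $\mathsf{Sim}(\Gamma_j,\Gamma_j(C,w,K))$. This is valid because $\Gamma_j$ and the later keys are independent of the level-$j$ setup. Now $K$ enters only through $F_K$, which we replace by a uniform string. These two changes cost at most $2\eta$.

The result is computed from the later keys and two independent fresh ciphertexts, for $w0$ and $w1$. Switch these ciphertexts from $C$ to $C'$ one at a time. Each switch costs at most $\varepsilon_{j+1}$, since the reduction can produce the other ciphertext from $\mathsf{pk}_{j+1}$. Undoing the first two changes gives
$$\varepsilon_j\le4\eta+2\varepsilon_{j+1}.$$

It follows that $\varepsilon_0\le6\cdot2^n\eta\le2^{-\lambda}$ for large $\lambda$. The permitted distinguisher size at level zero is at least $2^{\gamma\kappa}/2$, which exceeds $2^\lambda\cdot\mathrm{poly}(|C|)$. The two level-zero distributions are the obfuscations of $C$ and $C'$. ∎

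## 7 Remaining Questions

The only superpolynomial cost comes from Lemma 7. An inverse-polynomial error rate requires superconstant degree in our interpolation, and we list every monomial of that degree. A version of the lemma with polynomial $M$ and the same security would give polynomial-time iO through Sections 5 and 6. We do not know how to obtain one from binary sparse LPN. We also do not know whether $\tau>\sqrt k$ can be weakened to $\tau>1$.
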